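# The Exact Exponential Capacity of an Autoencoder with a Random Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder of binary neurons with a fixed random encoder and a learned decoder can reconstruct far more patterns than it has neurons. Alemi and Abbara analyzed a mean-field approximation of this network with the replica method and obtained a capacity of order $\sqrt\Lambda\,e^{\Lambda/\pi}$, where $\Lambda=N_h/N_v$ is the number of hidden units per input unit. Here we treat the network itself, rigorously and without approximation. We prove that its capacity is $\exp[(1+o(1))\Lambda/(\pi-2)]$, so the true exponent is about $2.75$ times the mean-field one. The law holds however slowly $\Lambda$ diverges, and it persists until the supply of patterns runs out: all $2^{N_v}$ patterns become storable at the sharp threshold $N_h=(\pi-2)\ln 2\cdot N_v^2$. We also find the exponent for a nonzero margin and, when $\Lambda=o(\sqrt{N_v})$, for every coding level. Once $\Lambda\gg\ln N_v$, a least-squares decoder that never sees the patterns attains the optimal exponent.

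---

How many inputs can a network reproduce without error after passing them through a layer of binary neurons? For a single threshold unit with random labels, the corresponding question was answered by Cover [1]. Gardner [2] extended the answer to nonzero margins, and her formula was later proved [3]. An autoencoder is harder, because its labels are the inputs themselves and its hidden units are correlated through those inputs. Alemi and Abbara [4] removed these correlations by a mean-field approximation (MFA), and their replica calculation gave $\alpha_c^{\rm MFA}\sim\sqrt\Lambda\,e^{\Lambda/\pi}$ for large expansion ratio $\Lambda$. Their simulations indicated a larger exponent in the full network, but its value was left open.

Several later results bear on this problem. Separability thresholds are known for Gaussian models of random features [5], and universality theorems transfer such results to nonlinear features [6, 7]. The closest of these, by Montanari, Ruan, Saeed and Sohn [7], assumes Gaussian inputs, a smooth activation, one output, and a number of patterns proportional to the dimension. The splitting of a one-bit signal into a linear part and uncorrelated noise goes back to Bussgang [8]. It determines the performance of least squares with one-bit measurements [9] and is a standard tool for one-bit receivers [10]. The optimal mean squared error of shallow sign autoencoders is studied in [11]. Exact reconstruction has been examined for binary weights [12], for designed threshold networks [13], and for a small hidden layer [14]. To our knowledge, none of these works determines the capacity of the network of [4].

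In this Letter we determine its exponent. The main difficulty is the upper bound, which must exclude every decoder, even when the number of patterns is exponential in $N_v$.

The model is that of [4]. The patterns $\xi^1,\xi^2,\dots$ are independent and uniform in $\{\pm1\}^{N_v}$. The encoding weights $v_{ij}$ are independent $\mathcal N(0,1)$ variables, independent of the patterns. At coding level $f\in(0,1)$ the hidden units are

$$\sigma_i(\xi)=\operatorname{sgn}\Big(N_v^{-1/2}\sum_j v_{ij}\xi_j-\vartheta\Big),\qquad \vartheta=H^{-1}(f),\qquad i=1,\dots,N_h,\tag{1}$$

where $H$ is the standard Gaussian tail. The dense case is $f=1/2$. The first $p$ patterns are *stored with margin* $\kappa\ge0$ if there are decoding weights with $\sum_iw_{ji}^2=N_h$ such that

$$\xi^\mu_j\,N_h^{-1/2}\sum_i w_{ji}\,\sigma_i(\xi^\mu)>\kappa\qquad\text{for all }\mu\le p\text{ and all }j\le N_v.\tag{2}$$

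Let $p_{\max}$ be the supremum of such $p$, and let $\alpha_c=p_{\max}/N_h$. Condition (2) concerns all outputs at once. Define

$$a=\sqrt{2/\pi}\;e^{-\vartheta^2/2},\qquad b^2=4f(1-f)-a^2,\qquad I=\frac{(a-\bar\kappa)^2}{2b^2}.\tag{3}$$

**Theorem.** *Fix $f\in(0,1)$ and $\bar\kappa\in[0,a)$. Let $N_v\to\infty$ and $\Lambda=N_h/N_v\to\infty$, with $\kappa/\sqrt\Lambda\to\bar\kappa$.*

*(a) If $\Lambda=o(\sqrt{N_v})$, then*

$$\Lambda^{-1}\ln\alpha_c\to I\quad\text{in probability}.\tag{4}$$

*(b) If $f=1/2$, then (4) holds whenever $\limsup I\Lambda/N_v<\ln2$.*

*(c) If $\liminf I\Lambda/N_v>\ln 2$, then with probability tending to one a single decoder stores all $2^{N_v}$ patterns with margin $\kappa$.*

*When $\Lambda/\ln N_v\to\infty$, the lower bound in (4) and the conclusion of (c) are attained by a least-squares decoder that depends only on the encoder.*

For the dense network with any fixed margin, $a^2=2/\pi$, $b^2=1-2/\pi$ and $\bar\kappa=0$. Hence

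$$\alpha_c=\exp\Big[(1+o(1))\frac{\Lambda}{\pi-2}\Big].\tag{5}$$

The rate is $0.876$, against $1/\pi=0.318$ in the MFA. Parts (b) and (c) meet at

$$N_h=(\pi-2)\ln2\cdot N_v^2\approx0.791\,N_v^2 .\tag{6}$$

If the width exceeds this value by a constant factor, the network can compute the identity on the whole hypercube. If it falls short by a constant factor, every decoder fails, already on an exponentially small random fraction of the hypercube.

The theorem places no lower limit on the speed at which $\Lambda$ diverges. By a diagonal argument it therefore covers the order of limits used in [4]: for fixed $f$, $\kappa$ and $\epsilon>0$,

$$\lim_{\Lambda\to\infty}\limsup_{N_v\to\infty}\ \mathrm P\Big(\Big|\frac{\ln\alpha_c}{\Lambda}-\frac{a^2}{2b^2}\Big|>\epsilon\Big)=0 .\tag{7}$$

For large $\Lambda$, this confirms the suggestion in [4] that the MFA underestimates the capacity of the dense network. It also shows that a fixed margin leaves the exponent unchanged. Only a margin of order $\sqrt\Lambda$ lowers it. Sparse coding does change the exponent, and $a^2/(2b^2)\sim f\ln(1/f)$ as $f\to0$.

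The gain over the MFA has a simple interpretation. In the dense case, output $j$ receives a signal of size $a\sqrt\Lambda$ and noise of variance one. A fraction $2/\pi$ of this variance is linear in the other inputs. That part lies in a subspace of dimension at most $N_v\ll N_h$, so the decoder can project it away at almost no cost. The MFA makes the noise independent across hidden units and loses this possibility. Our lower bound makes the projection argument rigorous. When $\Lambda=O(\ln N_v)$ a union bound over patterns no longer suffices, and we use Mendelson's small-ball method [15].

For the upper bound at $\kappa=0$, we show that the origin lies in the convex hull of the vectors $\xi_j^\mu\sigma(\xi^\mu)$. The link between such events and large deviations is classical [16, 17], but here the coordinates are strongly dependent: up to order $N_v^2$ of them are functions of only $N_v$ bits. We tilt the input distribution by one factor per hidden unit so as to cancel the mean of these vectors. A truncated second moment controls the tilt, as in the random energy model [18], and it works all the way to (6). A small block of inputs, held in reserve, supplies fresh randomness that removes the remaining error.

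In summary, the capacity of the dense autoencoder obeys one exponential law from large constant expansion ratios up to complete storage. We have not determined the prefactor or the value of $\alpha_c$ at a given finite $\Lambda$. For $f\ne1/2$, the upper bound beyond $\Lambda=o(\sqrt{N_v})$ also remains open. Complete proofs are given in the Supplementary Materials.

---

# Supplementary Materials

## I. NOTATION AND BASIC FACTS

Write $n=N_v$ and $N=N_h$, and let $V=(v_{ij})$ have rows $V_i$. "Whp" means with probability tending to one. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The constants $c,C>0$ may depend on fixed parameters but not on $n$. Unmarked norms are Euclidean, operator or $L^2$ norms. Since our statements concern limits, we may pass to subsequences. We use textbook concentration inequalities, symmetrization, contraction and the Vapnik–Chervonenkis theorem as in [20, 21].

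Let $a_k$ be the coefficients of $\psi(t)=\operatorname{sgn}(t-\vartheta)$ in the orthonormal Hermite basis. Then $a_1=a$, $\sum_ka_k^2=1$, and infinitely many $a_k$ are nonzero. The residual $r(t)=\psi(t)-a_0-at$ has squared norm $\sum_{k\ge2}a_k^2=b^2$. For standard Gaussians $Z,Z'$ with correlation $q$,

$$\mathrm E\,\psi(Z)\psi(Z')=\sum_ka_k^2q^k,\tag{S1}$$

which equals $\frac2\pi\arcsin q$ when $f=1/2$.

For a function $g$ on Gaussian space or on a hypercube, $g^{(k)}$ denotes its Hermite or Fourier part of degree $k$. We call $\|g^{(k)}\|^2$ its *weight* at degree $k$. In both settings, hypercontractivity [19] states that $\|g\|_t\le(t-1)^{D/2}\|g\|_2$ for $t\ge2$ and $g$ of degree at most $D$.

**Lemma 1.** *If $\|g\|_2\le C\|g^{(\le D)}\|_2$, then $\|g\|_2\le 3^DC^2\|g\|_1$.*

*Proof.* By Hölder's inequality and hypercontractivity,
$$\|g^{(\le D)}\|_2^2\le\|g\|_{4/3}\|g^{(\le D)}\|_4\le\|g\|_1^{1/2}\|g\|_2^{1/2}\,3^{D/2}\|g^{(\le D)}\|_2 .$$
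Cancel one factor and use the hypothesis. ∎

By the separation theorem, condition (2) can be met at output $j$ if and only if

$$\operatorname{dist}(0,\mathcal C_j)>\kappa,\qquad \mathcal C_j=\operatorname{conv}\{\xi_j^\mu\sigma(\xi^\mu):\mu\le p\}.\tag{S2}$$

## II. THE LOWER BOUND

Fix $\epsilon\in(0,I)$ and put $p=\lceil Ne^{(I-\epsilon)\Lambda}\rceil$. We show that $p$ patterns are stored whp. Along a subsequence, one of the following two cases holds.

### A. The least-squares decoder: $\Lambda/\ln n\to\infty$

Let $\Pi$ be the projection of $\mathbb R^N$ onto the orthogonal complement of the constant vector. Put $W=(V^\top\Pi V)^{-1}V^\top\Pi$, and use its normalized rows as decoding weights. Define $\Delta$ by $N(V^\top \Pi V)^{-1}=\mathrm{Id}+\Delta$.

Fix $\xi$ and $j$. Put $\nu=\xi/\sqrt n$, $Z=V\nu$ and $\mathbf r=(r(Z_i))_i$. Then

$$W\sigma(\xi)=a\nu+N^{-1}(Y+\Delta Y),\qquad Y=V^\top\Pi\mathbf r=(Z\cdot\Pi\mathbf r)\,\nu+\|\Pi\mathbf r\|\,\zeta,$$

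where, given $Z$, the vector $\zeta$ is standard Gaussian in $\nu^\perp$. Note that $\Lambda=o(N)$. By Bernstein's inequality and the Gaussian singular value bounds, the following hold outside an event of probability $O(e^{-2I\Lambda})$:

$$\|\Delta\|\le C\sqrt{(n+\Lambda)/N}=o(1),\qquad |Z\cdot\Pi\mathbf r|\le C\sqrt{N\Lambda},$$
$$\|\mathbf r\|^2\le(b^2+o(1))N,\qquad\|\zeta\|\le C\sqrt{n+\Lambda}.$$

In particular, $\|\Delta Y\|=o(\sqrt{N(n+\Lambda)})$. The law of $\Delta Y$ is invariant under rotations that fix $\nu$. By concentration on the sphere, outside a further event of probability $O(e^{-2I\Lambda})$,

$$|(\Delta Y)_j|\le\|\Delta Y\|\big(n^{-1/2}+\min\{1,C\sqrt{\Lambda/n}\}\big)=o(\sqrt{N\Lambda}).$$

Row $j$ of $W$ has squared norm $(1+\Delta_{jj})/N$. The margin of $\xi$ at output $j$ is therefore

$$(1+o(1))\Big[a\sqrt\Lambda+\xi_j\zeta_j\,\|\Pi\mathbf r\|/\sqrt N+o(\sqrt\Lambda)\Big].$$

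Since $\zeta_j$ is a centered Gaussian of variance at most one, this margin is at most $\kappa$ with probability at most $e^{-(I-o(1))\Lambda}$. As $\ln(nN)=o(\Lambda)$, a union bound over the $n$ outputs and $p$ patterns proves the lower bound. A union bound over all $2^n$ patterns proves part (c).

### B. Slow expansion: $\Lambda=O(\ln n)$

Now $p\le n^C$. Whp all overlaps $q_{\mu\mu'}=\xi^\mu\cdot\xi^{\mu'}/n$ with $\mu\neq\mu'$ are at most $n^{-1/3}$ in absolute value. Condition on such patterns.

For $t\in\mathbb R^p$, define $\Psi_t(g)=\sum_\mu t_\mu\psi(g\cdot\xi^\mu/\sqrt n)$ on Gaussian space. Then $\|\Psi_t^{(k)}\|^2=a_k^2\sum t_\mu t_{\mu'}q_{\mu\mu'}^k$. Choose a constant $D$ with $a_D\ne0$ and $pn^{-D/3}\le1/2$. For $k\ge D$, the matrix $(q_{\mu\mu'}^k)$ has spectrum in $[1/2,3/2]$. Hence $\|\Psi_t^{(D)}\|^2\ge a_D^2\|t\|^2/2$ and $\|\Psi_t^{(>D)}\|^2\le\frac32\|t\|^2$, and Lemma 1 gives

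$$\|t\|_2\le C\|\Psi_t\|_2\le C'\|\Psi_t\|_1.\tag{S3}$$

Put $\omega=\Lambda^{1/4}/\sqrt n$ and $T=\{t:\|t\|_1\le1,\ \|\Psi_t\|_2\le\omega\}$. For a random vector $Y\in\mathbb R^p$ and $\tau>0$, we have $|t\cdot Y|\le\tau\|t\|_1+\|t\|_2\|(|Y|-\tau)_+\|_2$. Thus

$$\sum_\mu\mathrm E(|Y_\mu|-\tau)_+^2\le n\quad\Longrightarrow\quad\mathrm E\sup_{t\in T}|t\cdot Y|\le\tau+C\Lambda^{1/4}.\tag{S4}$$

*Step 1: an obstruction to storage must lie in $T$.* Take $Y_\mu=N^{-1/2}\sum_i\varepsilon_i\sigma_i(\xi^\mu)$, with independent uniform signs $\varepsilon_i$. These variables are subgaussian, so (S4) applies with $\tau=C\sqrt\Lambda$. Symmetrization and contraction give

$$\mathrm E\sup_{t\in T}\Big|\sum_i|\Psi_t(V_i)|-N\|\Psi_t\|_1\Big|\le C\sqrt{N\Lambda}.$$

If $\|\Psi_t\|_2=\omega$, then $N\|\Psi_t\|_1\ge c\Lambda^{1/4}\sqrt{N\Lambda}$ by (S3). Apply Markov's inequality, and scale down any $t$ with $\|\Psi_t\|_2>\omega$. Whp every $t\notin T$ with $\|t\|_1\le1$ then satisfies

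$$\Big\|\sum_\mu t_\mu\sigma(\xi^\mu)\Big\|_2\ge N^{-1/2}\sum_i|\Psi_t(V_i)|\ge c\Lambda^{3/4}>\kappa.\tag{S5}$$

*Step 2: a uniform bound on $T$.* Define

$$X_j=\sup_{t\in T}\Big|\sum_i\big(v_{ij}\Psi_t(V_i)-\mathrm E\,v_{ij}\Psi_t(V_i)\big)\Big|.$$

The affine function $\Psi_t^{(\le1)}$ has a coefficient vector of norm at most $\omega$. By Cauchy–Schwarz it contributes at most $\omega\sqrt{N(n+2)}=o(\sqrt{N\Lambda})$ to $\mathrm EX_j$. The rest of the sum is $\sqrt N\,t\cdot Y$, where now

$$Y_\mu=N^{-1/2}\sum_iv_{ij}\,r(V_i\cdot\xi^\mu/\sqrt n).$$

The summands are independent, centered and uniformly subexponential, with variance $b^2+O(1/n)$. Hence $\ln\mathrm Ee^{\theta Y_\mu}\le(b^2+o(1))\theta^2/2$ for $|\theta|=O(\sqrt\Lambda)$. For $\tau$ of order $\sqrt\Lambda$, this gives
$$\mathrm E(|Y_\mu|-\tau)_+^2\le \exp[-(1-o(1))\tau^2/(2b^2)].$$
So (S4) applies with $\tau=(a-\bar\kappa-\eta)\sqrt\Lambda$ for a small fixed $\eta>0$, and
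$$\mathrm EX_j\le(a-\bar\kappa-\eta+o(1))\sqrt{N\Lambda}.$$

We now use Adamczak's form of Talagrand's inequality [22, Theorem 4]. Let $X=\sup_g|\sum_ig(V_i)|$, where $g$ ranges over a countable class of centered functions. Put $S^2=\sup_g\sum_i\mathrm Eg(V_i)^2$, and let $M$ be the subexponential norm of $\max_i\sup_g|g(V_i)|$. Then, for $0<\eta'<1$ and $x>0$,

$$\mathrm P\big(X\ge(1+\eta')\mathrm EX+x\big)\le e^{-x^2/(4S^2)}+3e^{-x/(C_{\eta'}M)}.$$

Apply this to a countable dense subset of $T$. Since $|\Psi_t|\le1$, we have $S^2\le\sqrt3N\omega$ and $M\le C\ln N$. For $x=c\sqrt{N\Lambda}$ the right side is negligible. So whp $X_j\le(a-\bar\kappa-\eta/2)\sqrt{N\Lambda}$ for all $j$.

*Step 3: conclusion.* Suppose that output $j$ fails. By (S2), there is a probability vector $(\lambda_\mu)$ such that $t_\mu=\lambda_\mu\xi_j^\mu$ satisfies $\|\sum t_\mu\sigma(\xi^\mu)\|\le\kappa$. By (S5), $t\in T$. Moreover $\mathrm E\,v_{ij}\Psi_t(V_i)=a/\sqrt n$, so Step 2 gives

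$$(\bar\kappa+\eta/2)\sqrt{N\Lambda}\le\sum_iv_{ij}\Psi_t(V_i)\le\kappa\Big(\sum_iv_{ij}^2\Big)^{1/2}.$$

Whp the right side is $(\bar\kappa+o(1))\sqrt{N\Lambda}$ for all $j$, which is a contradiction. This proves the lower bound in (4).

## III. FOURIER STRUCTURE OF THE HIDDEN UNITS

From now on $N\le Cn^2$, as holds in parts (a) and (b). For the upper bound it suffices to consider output $j=n$.

Brackets $\langle\cdot\rangle$ denote the uniform average over one point, or two independent points, of the relevant hypercube. A prime denotes evaluation at the second point, and $q$ is the normalized overlap of the two points.

For $y=\pm1$ and $x\in\{\pm1\}^{n-1}$, put
$$s_i(x)=y\,\sigma_i(x,y),\qquad m^y=\langle s\rangle,\qquad m=(m^++m^-)/2 .$$
We suppress the dependence of $s$ on $y$. Note that $m_i$ is the Fourier coefficient $\hat\sigma_i(\{n\})$.

### A. Regular rows

By (S1), $\mathrm E\,\hat\sigma_i(S)^2=\sum_ka_k^2\langle q^k\prod_{l\in S}\xi_l\xi_l'\rangle$, and the terms with $k<|S|$ vanish. Since $\hat s_i(S)=y\hat\sigma_i(S)+\hat\sigma_i(S\cup\{n\})$, we obtain

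$$\mathrm E\,\hat s_i(S)^2\le4\langle|q|^{|S|}\rangle,\qquad \mathrm E\,m_i^2=\sum_ka_k^2\langle q^{k+1}\rangle=\frac{a^2}n+O(n^{-2}).\tag{S6}$$

Fix $\delta\in(0,1/2)$ and an integer $D\ge3$. Split $\{1,\dots,n-1\}$ into blocks $B_1$ and $B_2$, with $|B_2|=\lfloor\delta n\rfloor$. For a block $B$, let $\varphi_i^B$ be the average of $s_i$ over the coordinates outside $B$. Call row $i$ *regular* if, for both blocks and both values of $y$,

$$\max_l|v_{il}|\le\ln n,\qquad\Big|\sum_{l\in B}v_{il}^2-|B|\Big|\le n^{2/3},\qquad\big\|(\varphi_i^B)^{(\ge|B|-D)}\big\|^2\le e^{-\sqrt n}.$$

By (S6), the last norm has expectation at most $e^{-cn}$. Hence all rows are regular outside an event of negligible probability. Regularity of row $i$, and the numbers $m_i^y$, depend only on $v_{in}$ and on the two multisets $\{|v_{il}|:l\in B\}$.

For regular rows, the Berry–Esseen theorem gives $|m_i|\le C\ln n/\sqrt n$. Together with (S6) and Chebyshev's inequality, this shows that whp

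$$\|m\|^2=(a^2+o(1))\Lambda,\qquad\|m\|_\infty\le C\ln n/\sqrt n.\tag{S7}$$

Let $B$ be either block or their union, and put $\rho=\lim|B|/n$. For each fixed $k$, uniformly over regular rows,

$$\|(\varphi_i^B)^{(k)}\|^2\to a_k^2\rho^k.\tag{S8}$$

To see this, fix $0\le t<1$. The sum $\sum_kt^k\|(\varphi_i^B)^{(k)}\|^2$ is the mean of $s_i(x)s_i(\tilde x)$ when the coordinates of $x,\tilde x$ have correlation $t$ in $B$ and are independent elsewhere. By the bivariate central limit theorem and (S1), it tends to $\sum_ka_k^2(\rho t)^k$. Convergence of these power series with bounded coefficients implies convergence of each coefficient.

### B. A ball inside the convex hull

**Lemma 2.** *There is $c_0>0$ such that whp the convex hull of the values of $s$ at $\lceil N\Lambda\rceil$ independent uniform points contains the ball of radius $c_0$ about $m^y$.*

*Proof.* Fix $k_1\ge10$ with $a_{k_1}\neq0$. Let $Q$ be the projection onto degree $k_1$, or onto all degrees above $k_1$. Distinct Fourier coefficients of $s_i$ are uncorrelated, by the sign symmetry of the weights. So for $i\ne l$, (S6) gives

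$$\mathrm E\langle Qs_i\,Qs_l\rangle^2\le\sum_{|S|\ge k_1}\mathrm E\hat s_i(S)^2\,\mathrm E\hat s_l(S)^2\le Cn^{-5}.$$

Since $N^2\le Cn^4$, whp the off-diagonal parts of both Gram matrices have Frobenius norm $o(1)$. By (S8), for every unit vector $w$ the function $X=w\cdot(s-m^y)$ then satisfies
$$\|X^{(k_1)}\|^2\ge a_{k_1}^2/2,\qquad\|X^{(>k_1)}\|^2\le2 .$$
As $\langle X\rangle=0$, Lemma 1 gives $\langle X_+\rangle\ge c\|X\|_2\ge c'$. By the Paley–Zygmund inequality, $X\ge c_0$ on at least a fraction $c_0$ of the hypercube, for a constant $c_0$ independent of $w$.

Half-spaces of $\mathbb R^N$ have VC dimension $N+1=o(N\Lambda)$. So whp each half-space $\{z:w\cdot(z-m^y)\ge c_0\}$ contains a sample point. The separation theorem finishes the proof. ∎

## IV. TILTING THE INPUT DISTRIBUTION

### A. An inequality for the arcsine kernel

For $q\in[0,1]$ define

$$\varrho_*(q)=\frac{\arcsin q-q}{\pi/2-1},\qquad J(q)=\frac{1+q}2\ln(1+q)+\frac{1-q}2\ln(1-q).$$

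Recall that $J(q)\ge q^2/2$, and that in dimension $d$ each value $q$ of the overlap has probability at most $e^{-dJ(|q|)}$. The following inequality is the reason why (5) holds up to complete storage.

**Lemma 3.** *On $[0,1]$ we have $2\ln2\cdot\varrho_*/(1+\varrho_*)\le J$.*

*Proof.* The function $\varrho_*(q)/q^3$ is increasing and is below $0.53$ at $q=0.9$. For $q\le0.9$ it therefore suffices, using $J\ge q^2/2$, to show that $1+0.53q^3-1.47q\ge0$. This polynomial decreases on $[0,0.9]$ and exceeds $0.06$ at $0.9$.

For $q\ge0.9$, write $q=\cos t$ with $0\le t\le0.452$. Then $1-\varrho_*\ge(t-t^2/2)/(\pi/2-1)\ge1.35\,t$, so
$$\ln2-2\ln2\,\frac{\varrho_*}{1+\varrho_*}=\ln 2\,\frac{1-\varrho_*}{1+\varrho_*}\ge0.46\,t .$$
On the other hand, $\ln2-J$ is the entropy of a Bernoulli variable with parameter $\sin^2(t/2)\le t^2/4$. It is thus at most $(t^2/4)\ln(4e/t^2)\le0.45\,t$. The last bound holds at $t=0.452$, and $t\ln(4e/t^2)$ is increasing on this range. ∎

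### B. The tilted measure

Fix a block $B$, and put $d=|B|$, $\rho=\lim d/n$ and $\varphi_i=\varphi_i^B$. Condition on all weights outside $B$ and on the multisets $\{|v_{il}|:l\in B\}$, and assume that all rows are regular. Each $\varphi_i$ is then a fixed function composed with a uniformly random signed permutation of the coordinates, independently over $i$. In this subsection, $\mathrm E$ refers to these permutations.

Let $k_0\in\{2,3\}$, and let $\phi_i$ be the part of $\varphi_i$ of degrees $k_0,\dots,D$. By (S8),
$$\|\phi_i\|^2\to\beta^2:=\sum_{k=k_0}^Da_k^2\rho^k ,$$
which is positive in the cases used below. Fix constants $\tau,\ell_0>0$ and put $\ell=\ell_0\Lambda$. For a vector $z\in\mathbb R^N$ determined by the conditioning, define

$$h_i^0=\frac{z_i\phi_i}{\|\phi_i\|^2},\qquad h_i=h_i^0\,\mathbf 1\{|h_i^0|\le n^{-\tau}\},\qquad u_i=\varphi_i-m_i^y-z_i,$$
$$L=\prod_i(1+h_i),\qquad F=\min(L,e^\ell).$$

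Under the probability density $F/\langle F\rangle$, the mean of $s$ is $m^y+z+\langle Fu\rangle/\langle F\rangle$. The next lemma bounds the last term.

**Lemma 4.** *Suppose that $\|z\|_\infty\le n^{-2\tau}$ and $\|z\|^2\le2(1-\epsilon)\beta^2\ell$ for a fixed $\epsilon\in(0,1)$. Suppose also that one of the following holds:*

*(i) $k_0=2$ and $\Lambda=o(\sqrt n)$;*

*(ii) $k_0=3$, $f=1/2$, and either $\|z\|^2=o(n)$ or $\limsup b^2\ell/(\beta^2d)<\ln2$.*

*Then $\langle F\rangle\to1$ in probability, $\mathrm E\langle FF'q^2\rangle\le C/n$, and*

$$\mathrm E\|\langle Fu\rangle\|^2\le o(1)+CN\big(\|z\|^2n^{-k_0}+\|z\|^4n^{-k_0-1/2}\big).\tag{S9}$$

*Proof. Step 1: two-point functions.* If $g$ is a uniformly random signed permutation of a fixed function, then

$$\mathrm E\,gg'=\sum_k\|g^{(k)}\|^2P_k,\qquad P_k=\binom dk^{-1}\sum_{|S|=k}\prod_{l\in S}x_lx_l'.\tag{S10}$$

The $P_k$ are orthogonal, with $\langle P_k^2\rangle=\binom dk^{-1}$. Put $\bar q=|q|+n^{-1/2}$. The recursion $(d-k)P_{k+1}=dqP_k-kP_{k-1}$ shows that, for fixed $k$, $|P_k|\le C\bar q^{\,k}$ and $|P_k-q^k|\le C/n$.

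Define
$$\gamma_i=\mathrm E\,h_i^0h_i^{0\prime},\qquad\Gamma=\sum_i|\gamma_i|,\qquad\Sigma=\sum_i\|h_i^0\|^2=(1+o(1))\|z\|^2/\beta^2 .$$
By (S8) and (S10),

$$\Gamma\le C\Sigma\bar q^{\,k_0},\qquad\Gamma\le\Sigma\,(\varrho+o(1)),\qquad\varrho:=\beta^{-2}\sum_{k=k_0}^Da_k^2\rho^k|q|^k.\tag{S11}$$

Since $\|h_i^0\|\le Cn^{-2\tau}$, hypercontractivity shows that $\|h_i-h_i^0\|$ is negligible. We may therefore interchange $h_i$ and $h_i^0$ in one-row first and second moments, at negligible cost. By independence of the rows,

$$\mathrm EL=1+o(1),\qquad\mathrm E\,LL'\le e^{\Gamma+o(1)}.\tag{S12}$$

Next expand $(1+h_i)^\alpha(1+h_i')^{\alpha'}$ to second order, using $|h_i|\le n^{-\tau}$. Uniformly for $\alpha,\alpha'\in[0,2]$, this gives

$$\ln\mathrm E\,L^\alpha L'^{\alpha'}\le\frac\Sigma2\big[\alpha(\alpha-1)+\alpha'(\alpha'-1)\big]+\alpha\alpha'\,\Gamma+o(\ell).\tag{S13}$$

The same bound holds for $L_i=L/(1+h_i)$, uniformly in $i$.

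*Step 2: large overlaps.* Let $A$ be the set of pairs with $|q|\le n^{-2/5}$. We claim that $\langle\mathbf 1_{A^c}\mathrm EFF'\rangle$ is negligible.

If $\Sigma=o(n)$, then (S11) and (S12) give $\mathrm ELL'\le e^{dq^2/4}$ on $A^c$. The claim follows, even with $L$ in place of $F$.

Otherwise we are in the second alternative of (ii). Since $k_0=3$ and $\Sigma\le Cn$, the same bound holds on $A^c$ for $|q|\le q_1$, where $q_1>0$ is a small constant. For $|q|>q_1$, use $F\le L^\alpha e^{(1-\alpha)\ell}$ with $\alpha=1/(1+\varrho)$. This choice makes $\alpha(\alpha-1)+\alpha^2\varrho=0$, so (S11) and (S13) give
$$\ln\mathrm EFF'\le\frac{2\ell\varrho}{1+\varrho}+o(n).$$
By (S1), $\varrho\le(b^2/\beta^2)\varrho_*(|q|)$, and $b^2/\beta^2\ge1$. Lemma 3 now yields
$$\ln\mathrm EFF'\le\frac{b^2\ell}{\beta^2\ln2}J(|q|)+o(n)\le(1-c)\,dJ(|q|)+o(n).$$
Summing over the at most $d+1$ values of $q$ proves the claim.

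*Step 3: normalization.* In both (i) and (ii), $\Sigma\bar q^{\,k_0}=o(1)$ on $A$, and hence $\Gamma=o(1)$ there. With Step 2, this gives $\mathrm E\langle F\rangle^2\le1+o(1)$ and $\mathrm E\langle FF'q^2\rangle\le C/n$.

Put $\theta=\epsilon/2$ and $M=L^{1+\theta}e^{-\theta\ell}$, so that $0\le L-F\le M$. Since $(1+\theta)(1-\epsilon)<1$, (S13) gives

$$\mathrm EM\le e^{-c\ell},\qquad\mathrm E\,ML'\le e^{-c\ell}\ \text{ on }A.\tag{S14}$$

Thus $\mathrm E\langle F\rangle\to1$, and $\langle F\rangle\to1$ in probability.

*Step 4: the main term.* Put $g_i=(1+h_i^0)u_i$ and $K_i=\mathrm E\,g_ig_i'$. The choice of $h_i^0$ gives $\langle g_i\rangle=0$, and $\|g_i\|\le C$ because $|u_i|\le3$. The weight of $g_i$ at degree $d$ is negligible, because $h_i^0$ has degree at most $D$ and the row is regular. So (S10) gives

$$\langle K_i\rangle=0,\qquad|K_i|\le C,\qquad\langle K_i^2\rangle\le C/n,\qquad|\langle K_i\gamma_l\rangle|\le Cz_l^2n^{-k_0}.$$

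On $A$, up to a negligible error,
$$\mathrm E[LL'u_iu_i']=K_i\prod_{l\ne i}(1+\gamma_l)=K_i\Big(1+\sum_{l\neq i}\gamma_l+O(\Sigma^2\bar q^{\,2k_0})\Big).$$
The first two terms can be averaged over all pairs at negligible cost. For the last term, use Cauchy–Schwarz and $\langle\bar q^{\,4k_0}\rangle^{1/2}\le Cn^{-k_0}$. Summing over $i$,

$$\big|\langle\mathbf 1_A\,\mathrm E[LL'\,u\cdot u']\rangle\big|\le o(1)+CN\big(\Sigma n^{-k_0}+\Sigma^2n^{-k_0-1/2}\big).\tag{S15}$$

Now $\mathrm E\|\langle Fu\rangle\|^2=\langle\mathrm E[FF'u\cdot u']\rangle$, with $|u\cdot u'|\le9N$ and $0\le LL'-FF'\le ML'+LM'$. If $\Lambda\ge\ln^2n$, then $e^{-c\ell}$ is negligible, and (S9) follows from Step 2, (S14) and (S15).

*Step 5: the truncation when $\Lambda<\ln^2n$.* Here $\Sigma=o(n)$, so Step 2 and (S15) prove (S9) with $L$ in place of $F$. It remains to show that $\mathrm E\|\langle Ru\rangle\|^2\to0$, where $R=(L-e^\ell)_+$.

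Define $R_i$ and $M_i$ like $R$ and $M$, with $L_i$ in place of $L$. They are independent of row $i$, and
$$0\le R_i\le M_i,\qquad|R-R_i|\le2|h_i|M_i .$$
By (S11) and (S13), both for $t=1$ and for a fixed $t>1$ close to one,

$$\mathrm E(M_iM_i')^t\le\exp(-c\ell+C\Sigma\bar q^{\,2}).\tag{S16}$$

As $\Sigma=o(n)$, the right side has $L^2$ norm at most $Ce^{-c\ell}$ over pairs of points. It follows that $\mathrm E\langle(R-R_i)u_i\rangle^2\le Cz_i^2e^{-c\ell}$. Next, by (S10),
$$\mathrm E\langle R_iu_i\rangle^2=\sum_k\|u_i^{(k)}\|^2\,\langle P_k\,\mathrm ER_iR_i'\rangle .$$
We bound this sum in three parts.

- The term $k=0$ is at most $Cz_i^2e^{-c\ell}$.
- By regularity, $\sum_{k\ge2}\|u_i^{(k)}\|^2P_k$ has $L^2$ norm at most $C/n$. These terms therefore contribute at most $Ce^{-c\ell}/n$.
- The term $k=1$ is at most $\mathrm E\|R_i^{(1)}\|^2/d$. Hölder's inequality and hypercontractivity give $\|R_i^{(1)}\|_2\le C\|M_i\|_t$ for the above $t>1$. By Jensen's inequality and (S16), $\mathrm E\|M_i\|_t^2\le\langle\mathrm E(M_iM_i')^t\rangle^{1/t}\le Ce^{-c\ell}$.

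Summing over $i$ gives $\mathrm E\|\langle Ru\rangle\|^2\le C(\|z\|^2+\Lambda)e^{-c\ell}\to0$. ∎

## V. THE UPPER BOUND

Fix $\ell_0>I$, arbitrarily close to $I$, such that $\ell=\ell_0\Lambda$ satisfies $\limsup\ell/n<\ln2$. Choose constants $\lambda,\lambda'$ with
$$1-\bar\kappa/a<\lambda<\lambda',\qquad\lambda'^2a^2<2b^2\ell_0,$$
taking $\lambda<1$ if $\bar\kappa>0$. For the block $B_1$, we have $\beta^2\to b^2$ as $\delta\to0$ and $D\to\infty$. This also holds for $k_0=3$ when $f=1/2$, since then $a_2=0$. Fix $\delta$ and $D$ so that, for this block,

$$\lambda'^2a^2<2\beta^2\ell_0,\qquad\limsup\frac{b^2\ell}{\beta^2|B_1|}<\ln2.\tag{S17}$$

### A. A density with the prescribed mean

**Lemma 5.** *For each $y=\pm1$, whp there is a probability density $G\le2e^\ell$ on $\{\pm1\}^{n-1}$, depending only on $V$, such that $\|\langle Gs\rangle-(m^y-\lambda m)\|=o(1)$.*

*Proof.* If $\Lambda=o(\sqrt n)$, apply Lemma 4(i) to $B_1$ with $z=-\lambda m$ and $\tau=1/5$. Its hypotheses hold whp by (S7) and (S17). The right side of (S9) is $o(1)+C(\Lambda^2n^{-1}+\Lambda^3n^{-3/2})=o(1)$, so $G=F/\langle F\rangle$ works.

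Passing to a subsequence, it remains to treat $f=1/2$ with $c\sqrt n\le\Lambda\le Cn$.

*First tilt.* Apply Lemma 4(ii) to $B_1$ with $z=-\lambda'm$ and $\tau=1/5$. The right side of (S9) is at most $C\Lambda n^{-1/2}$. So whp $G_1=F/\langle F\rangle\le2e^\ell$ and

$$\langle G_1s\rangle=m^y-\lambda'm+\mathbf e,\qquad\|\mathbf e\|^2\le\Lambda n^{-2/5}.\tag{S18}$$

*The error has small entries.* We claim that whp $\|\mathbf e\|_\infty\le Cn^{-1/5}$. For this step remove the conditioning, and set $h_l=0$ for irregular rows. Each $h_l$ depends only on row $l$, so $F_i=\min(L_i,e^\ell)$ is independent of row $i$. Also $F_i/F=1+O(n^{-1/5})$.

Let $g$ be the restriction of $V_i$ to $B_1$, and put $\chi(t)=y[1-2H(t/\sqrt\delta)]$. For a regular row, the Berry–Esseen theorem on the block $B_2$ gives $\varphi_i^{B_1}(x)=\chi(g\cdot x/\sqrt n)+O(n^{-1/3})$, uniformly in $x$. Since $m^y=m$ when $f=1/2$,
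$$\langle Fu_i\rangle=\Phi_i(g)+O(n^{-1/5})\langle F\rangle,\qquad\Phi_i(g):=\langle F_i\,\chi(g\cdot x/\sqrt n)\rangle .$$

Given the other rows, $\Phi_i$ is an odd function of the Gaussian vector $g$, so it has mean zero. By Cauchy–Schwarz, its Lipschitz constant is at most
$$Cn^{-1/2}\langle F_i\rangle^{1/2}\,\|\langle F_i\,xx^\top\rangle\|_{\rm Frob}^{1/2}\le C\langle F_i\rangle^{1/2}\langle F_iF_i'q^2\rangle^{1/4}.$$

Let $\mathcal A_i$ be the event that $\langle F_i\rangle\le4$ and $\langle F_iF_i'q^2\rangle\le n^{-9/10}$. It is independent of row $i$. Since $F_i\le2F$, Lemma 4 shows that whp all the $\mathcal A_i$ hold. Gaussian concentration gives
$$\mathrm P\big(\mathcal A_i,\ |\Phi_i(g)|>n^{-1/5}\big)\le2\exp(-cn^{1/20}),$$
and a union bound proves the claim.

*Second tilt.* The functions $\varphi_i^{B_1}$ do not change when the weights of any row in $B_2$ undergo a signed permutation. The vector $\mathbf e$ is built from these functions. It is therefore determined by the weights outside $B_2$ and the multisets $\{|v_{il}|:l\in B_2\}$.

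Put $t=\lambda/\lambda'$. We may thus apply Lemma 4(ii) to $B_2$, with $z=-t\mathbf e/(1-t)$ and $\tau=1/20$. Its hypotheses hold because $\|z\|_\infty\le Cn^{-1/5}$, $\|z\|^2=o(\ell)$ and $\|z\|^2\le Cn^{3/5}$. The right side of (S9) is now at most
$$o(1)+Cn^2\big(n^{3/5-3}+n^{6/5-7/2}\big)=o(1).$$
Whp we obtain a density $G_2\le2e^\ell$ with $\|\langle G_2s\rangle-m^y-z\|=o(1)$. By (S18), $G=tG_1+(1-t)G_2$ has the required mean. ∎

### B. From the density to the patterns

Take $p=\lceil10N\Lambda e^\ell\rceil$ patterns and condition on $V$. For each $y$, retain a pattern of the form $(x,y)$ with probability $G(x)/(2e^\ell)$, where $G$ is the density of Lemma 5.

Whp at least $N\Lambda$ patterns are retained for each $y$, and they are independent with density $G$. Since $\|s\|^2=N$, the average of $s$ over them has mean squared distance at most $1/\Lambda$ from $\langle Gs\rangle$. Averaging over the two values of $y$, we find that whp $\mathcal C_n$ contains a point

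$$(1-\lambda)m+\mathbf d,\qquad\|\mathbf d\|=o(1).\tag{S19}$$

If $\bar\kappa>0$, then $0<(1-\lambda)a<\bar\kappa$. By (S7), the point (S19) has norm less than $\kappa$.

If $\bar\kappa=0$, then $\lambda>1$. Apply Lemma 2 for both values of $y$ and average. Whp $\mathcal C_n$ contains the ball of radius $c_0$ about $m$, and hence the point $m-\mathbf d/(\lambda-1)$. Therefore

$$0=\frac1\lambda\big[(1-\lambda)m+\mathbf d\big]+\Big(1-\frac1\lambda\Big)\Big[m-\frac{\mathbf d}{\lambda-1}\Big]\in\mathcal C_n .$$

In both cases (S2) fails, so whp $p_{\max}<p$ and $\ln\alpha_c\le(\ell_0+o(1))\Lambda$. Letting $\ell_0\downarrow I$ and combining with Section II proves parts (a) and (b) of the theorem. ∎
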